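# Minimax rates for grouped multiplex networks with weak individual structure of growing rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples of networks on a common node set often come in groups, such as patients and controls. The GroupMultiNeSS model of Kagan, MacDonald, Levina and Zhu (2025) splits each layer into shared, group and individual low-rank components. For Gaussian edges and sufficiently separated components, they estimate a group component from $m$ layers at the oracle rate $\sigma\sqrt{n/m}$, whatever the individual ranks. This requires all latent eigenvalues to exceed the noise level $\sigma\sqrt n$ by a power of $n$. We find the minimax rate at the noise level itself. If the individual components have rank at most $d$ and nonzero eigenvalues of magnitude at least $b\sigma\sqrt n$, the rate in operator norm is, up to powers of $\log n$,

$$
\sigma\sqrt n\,\Big\{m^{-(1+\beta)/4}+m^{-\beta/2}(d/n)^{\min(\beta,1-\beta)/2}\Big\},\qquad \beta=\tfrac4\pi\arctan\min(b,1).
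$$

We assume Gaussian orthogonal noise, a fixed number of groups, at most $n$ layers, and eigenvalues at most $B\sigma\sqrt n$ for a fixed $B\ge1$. Cosines between components are below a small constant, and $d$ lies between a power of $\log n$ and $n$ divided by such a power. For polynomially many layers, the oracle rate therefore survives, up to logarithms, exactly when $b\ge1$. Below this threshold the individual rank carries a polynomial cost, whose form changes at $b=\sqrt2-1$.

## 1 Introduction

In a brain connectivity study, each subject contributes one network on the same set of regions, and the scientific question concerns what distinguishes one group of subjects from another. Answering it means removing both the structure common to everyone and the structure peculiar to each subject. The MultiNeSS model (MacDonald et al., 2022) represents these by low-rank matrices, and GroupMultiNeSS (Kagan et al., 2025) adds a low-rank matrix for each group.

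The theory for these models assumes strong signals. Both papers require latent eigenvalues of order $n^\tau$ with $\tau>1/2$, and Tian et al. (2024), who allow general edge distributions, require order $n$. Corollary 4.1 of Kagan et al. then gives conditions under which a group component is estimated as accurately, up to a constant, as if everything else were known. The individual ranks do not enter that bound. A subject, however, may well have many individual dimensions that are too weak to detect one at a time.

Lower bounds are available in neighboring problems. For shared subspace estimation, Yang and Ma (2025) prove a minimax bound that decays as $m^{-1/2}$ in the number of matrices, and an error floor for a particular spectral estimator. Song et al. (2026) find the minimax rate for two matrices whose signals exceed a large multiple of the noise level. Zhu (2019) proves impossibility results for a single matrix with weak factors. These results do not say how fast information accumulates across layers with undetectable individual structure.

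Here we answer this question at the boundary $\tau=1/2$. The oracle rate persists, up to logarithms, down to the eigenvalue $\sigma\sqrt n$ at which a spike stops producing an outlier (Baik et al., 2005; Féral and Péché, 2007). Below it, every estimator loses a power of $m$, and large individual ranks cost a further polynomial factor. We give three least favorable constructions and one estimator that matches all three.

Several of our tools are borrowed. Obtaining minimax exponents from convex duality and complex analysis follows Polyanskiy and Wu (2019). Our spectral statistics use subordination (Biane, 1997) through contour integrals in the manner of Mestre (2008); see also Lolas and Ying (2021). Our priors are inspired by the Gaussian treatment of spherical integrals in Guionnet and Maïda (2005).

Section 2 sets up the model, Section 3 describes the estimator, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the Appendix.

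## 2 A model with individual structure at the noise level

We write $\|\cdot\|$ for the operator norm and $[Z]_j$ for the truncation of a symmetric matrix to its $j$ eigenvalues of largest magnitude. The projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$, the projector onto the column space of $Z$ is $P_Z$, and $\cos(Z,Z')=\|P_ZP_{Z'}\|$. A *GOE matrix* is a symmetric $n\times n$ matrix with density proportional to $\exp(-n\|W\|_F^2/4)$. Throughout,

$$L=\log n,\qquad \epsilon=1/L .$$

We observe $K\ge2$ groups of $m\ge2$ layers,

$$A_{k\ell}=S+Q_k+R_{k\ell}+\sigma\sqrt n\,W_{k\ell},$$

where the $W_{k\ell}$ are independent GOE matrices. The noise variance is thus $\sigma^2$ off the diagonal and $2\sigma^2$ on it, as in Proposition 3.2 of Kagan et al.

We treat two cases together. For $\nu=2$ the individual components may have eigenvalues of either sign. For $\nu=1$ they are positive semi-definite, or assortative. For $a>0$ put

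$$\Lambda_a=\{x\in\mathbb R:x^\nu\ge a^\nu\},\qquad \beta(a)=\frac4\pi\arctan\min(a^{\nu/2},1).$$

Fix $b,b_0,s>0$ and $B\ge\max(1,b,b_0)$, and write $\beta=\beta(b)$.

**Assumption 1.** Each of $S,Q_k,R_{k\ell}$ is symmetric, with rank at most $d$ and norm at most $B\sigma\sqrt n$.

**Assumption 2.** The nonzero eigenvalues of each $R_{k\ell}/(\sigma\sqrt n)$ lie in $\Lambda_b$. Those of $S$ and $Q_k$ have magnitude at least $b_0\sigma\sqrt n$.

**Assumption 3.** The cosine between any two distinct components is at most $s$.

These are the eigenvalue conditions of Kagan et al. with $\tau=1/2$ and $b_R=b\sigma$. For $s<1/4$, Assumption 3 implies their identifiability conditions. Let $\mathcal P$ be the set of parameters satisfying Assumptions 1–3, and define

$$\mathfrak R_Q=\inf_{\hat Q}\sup_{\mathcal P}\mathbb E\|\hat Q-Q_1\|,\qquad \mathfrak R_S=\inf_{\hat S}\sup_{\mathcal P}\mathbb E\|\hat S-S\|.$$

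Constants $c,C>0$ may depend on $b,b_0,B,K,s$ and change from line to line, and $n$ is always sufficiently large.

## 3 Estimating the group components

In this section and the Appendix, all data and components are divided by $\sigma\sqrt n$. Like Kagan et al., we first estimate $G_k=S+Q_k$ within each group. Dropping the group index, the data are

$$X_\ell=G+R_\ell+W_\ell,\qquad \ell=1,\dots,m. \tag{1}$$

Replacing $b$ by $\min(b,1)$ enlarges $\mathcal P$ and leaves $\beta$ unchanged, so we construct the estimator for $b\le1$.

### 3.1 Spectral filters

If $T$ is close to $G$, the small eigenvalues of $R_\ell+G-T$ carry the error $G-T$, while the others lie near $\Lambda_b$. We therefore want a function that is close to the identity near zero and small on $\Lambda_b$. The noise incurred in using it is governed by its size on

$$\Omega=\{|w|<1+\epsilon\}\cup\{|\operatorname{Im}w|<\epsilon\}\subset\mathbb C .$$

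For $0<a<1$, using principal branches, let

$$F_a(z)=\frac4\pi\arctan\sqrt{\frac{a^\nu-z^\nu}{1-a^\nu z^\nu}} .$$

This function is analytic on the slit unit disc $\mathbb D\setminus\Lambda_a$, and $F_a(0)=\beta(a)$. Its real part lies in $(0,1)$. The real part tends to $0$ on the slits and to $1$ on the circle, except where $z^\nu=1$. Thus $\beta(a)$ is the harmonic measure of the circle seen from the origin. Since $\cosh(tF_a)$ is even in the square root, it extends analytically to $\mathbb D$. This is the classical device behind Chebyshev polynomials.

For $a\in\{b/2,b\}$, $a'=(a-2\epsilon)/(1+4\epsilon)$ and $0\le t\le L$, define

$$
\psi(w)=\frac{\sqrt{(w+1+\epsilon)^2+\epsilon^2}-\sqrt{(w-1-\epsilon)^2+\epsilon^2}}{2(1+4\epsilon)},\qquad
f_{a,t}(w)=we^{-w^2}\,\frac{\cosh\{tF_{a'}(\psi(w))\}}{\cosh\{t\beta(a')\}} .
$$

We next estimate $f(\Theta)$ from $Y=\Theta+W$. Let $z=x+\mathrm i\epsilon^2/4$, and let $\omega_0(z)$ be the solution of $\omega+1/\omega=z$ outside the unit disc. Put $\hat\omega(z)=z-n^{-1}\operatorname{tr}(z-Y)^{-1}$. Let $\check\omega(z)$ be its projection onto the closed disc with center $\omega_0(z)$ and radius $\epsilon/4$. Define

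$$\hat f(Y)=-\frac1\pi\operatorname{Im}\int_{\mathbb R}f(\check\omega(z))\,\hat\omega'(z)\,(z-Y)^{-1}\,dx. \tag{2}$$

Using $\hat\omega$ in place of $\omega_0$ corrects for the effect of a high-rank signal on the bulk of the spectrum.

### 3.2 A multiscale algorithm

Increasing $t$ removes more individual structure and admits more noise. Directions heavily used by the individual components need a large $t$. There are few such directions, so they can also tolerate it. The algorithm sorts directions by how heavily they are used and chooses $t$ separately at each level.

**Algorithm 1.** Split the layers into batches of size $\bar m=\lfloor m/(3L)\rfloor$. Every update uses a new batch, and $\operatorname{avg}$ is the average over that batch. Given the current estimate $T$, draw independent GOE matrices $W'_\ell$ and form the independent matrices

$$Y_\ell=\frac{X_\ell-T+\epsilon^{1/2}W_\ell'}{\sqrt{1+\epsilon}},\qquad Y'_\ell=X_\ell-T-\epsilon^{-1/2}W'_\ell .$$

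1. *Initialization.* Set $T=[\operatorname{avg}X_\ell]_{2d}$ and $\rho=3Bs$.

2. *Warm-up.* While $\rho>L^{-3}$, take $t=2\log(1/\rho)/\beta(b/2)$, replace $T$ by $[T+\operatorname{avg}\hat f_{b/2,t}(Y_\ell)]_{2d}$, and halve $\rho$.

3. *Refinement.* Let $i_*$ be the largest integer with $2^{-i_*}\ge L^2/\sqrt{\bar m}$. Put $n_i=\min(n,2^id)$ for $0\le i<i_*$, $n_{i_*}=n$, and $e^{2t_i}=2^{-i}n\bar m/n_i$. Repeat the following $\lceil2L\rceil$ times.

   - Compute $\hat\Sigma=\operatorname{avg}(Y_\ell')^2-(1+L)(1+1/n)I$.
   - For $0\le i<i_*$, let $\Pi_i$ be the spectral projector of $\hat\Sigma$ for eigenvalues above $2^{-i}$. Put $\Pi_{-1}=0$ and $\Pi_{i_*}=I$.
   - With $\mathcal S_i(Z)=\Pi_iZ\Pi_i-\Pi_{i-1}Z\Pi_{i-1}$, update
   $$T\leftarrow\Big[T+\sum_{i=0}^{i_*}\mathcal S_i\big(\operatorname{avg}\hat f_{b,t_i}(Y_\ell)\big)\Big]_{2d}.$$

Call the output for group $k$ $\hat G_k$. For the second stage, fix a smooth, compactly supported function $\iota$ with $\iota(0)=0$ and $\iota(x)=1/x$ for $b_0/2\le|x|\le4B$. Set

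$$\hat S=\hat G_1\,\iota(\hat G_1+\hat G_2)\,\hat G_2+\hat G_2\,\iota(\hat G_1+\hat G_2)\,\hat G_1,\qquad \hat Q_k=\hat G_k-\hat S. \tag{3}$$

This is a regularized form of the parallel sum of Anderson and Duffin (1969).

## 4 Minimax results

Define

$$r(m)=m^{-(1+\beta)/4}+m^{-\beta/2}\Big(\frac dn\Big)^{\min(\beta,1-\beta)/2}.$$

**Theorem 4.1.** *Fix $K\ge2$, $\nu\in\{1,2\}$, $b,b_0>0$ and $B\ge\max(1,b,b_0)$. There is $s_0=s_0(b,B)\in(0,1/5]$ such that the following holds for every fixed $s\in(0,s_0]$, with some constant $C_0$. If $n$ is sufficiently large,*

$$Km\le n\qquad\text{and}\qquad L^{C_0}\le d\le nL^{-C_0},$$

*then both $\mathfrak R_Q$ and $\mathfrak R_S$ lie between $L^{-C_0}\sigma\sqrt n\,r(m)$ and $L^{C_0}\sigma\sqrt n\,r(m)$.*

**Remark 1.** The lower bound uses a target of rank one. If $Q_k$ has rank $d_k$, then $\|[\hat Q_k]_{d_k}-Q_k\|_F\le2\sqrt{2d_k}\,\|\hat Q_k-Q_k\|$. The bounds are therefore directly comparable with the Frobenius bounds of Kagan et al., which carry the factor $\sqrt{d_k}$.

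**Remark 2.** The lower bound also holds when the diagonal is unobserved, since that discards data. The upper bound also holds when the diagonal has variance $\sigma^2$, since one may add noise to it.

Comparing the two terms of $r(m)$ gives the following.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $m\ge n^\mu$ for a fixed $\mu>0$. The following statements hold up to powers of $\log n$.*

1. *The oracle rate $\sigma\sqrt{n/m}$ is attainable if and only if $b\ge1$.*
2. *If $b<1$, the minimax risk is $\sigma\sqrt n\,m^{-(1+\beta)/4}$ for $d\le d_*$, where*
$$d_*=\begin{cases}n\,m^{-1/2},&\beta\ge1/2,\\ n\,m^{-(1-\beta)/(2\beta)},&\beta\le1/2.\end{cases}$$
*Beyond $d_*$ it grows as a power of $d$, reaching $\sigma\sqrt n\,m^{-\beta/2}$ at the largest permitted rank.*

The change of regime at $\beta=1/2$ occurs at $b=\sqrt2-1$ for $\nu=2$, and at $b=3-2\sqrt2$ for $\nu=1$. At that point $r(m)=m^{-3/8}+\{d/(nm)\}^{1/4}$.

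**Remark 3.** All three constructions in the lower bound tilt the group direction $v$ toward an unknown direction $h$, and let the individual components compensate. They differ in how the individual components conceal their use of $h$.

| Case | How $h$ is concealed | Lower bound, divided by $\sigma\sqrt n$ |
|---|---|---|
| I | It is used too lightly to show in second moments. | $m^{-(1+\beta)/4}$ |
| II | Many other individual dimensions slightly avoid it. | $m^{-\beta/2}(d/n)^{(1-\beta)/2}$ |
| III | It lies in a large subspace that is heavily used throughout. | $m^{-\beta/2}(d/n)^{\beta/2}$ |

The theorem follows from two statements about a single group. In both, $m\le n$, and $d$ and $s$ are as in Theorem 4.1. Call $R_1,\dots,R_m$ *admissible* if they have rank at most $d$, norm at most $B$, nonzero eigenvalues in $\Lambda_b$, and pairwise cosines at most $s$.

**Proposition 4.1.** *For every estimator $\hat G$ in model (1), there are a unit vector $y$ and admissible $R_\ell$ such that $G=Byy^\top$ satisfies $\cos(G,R_\ell)\le s$ for all $\ell$, and $\mathbb E\|\hat G-G\|\ge L^{-C}r(m)$.*

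**Proposition 4.2.** *In model (1), let $G$ have rank at most $2d$, let the $R_\ell$ be admissible, and let $m$ exceed a sufficiently large power of $L$. With probability at least $1-1/n$, Algorithm 1 returns $\hat G$ with $\|\hat G-G\|\le\min\{1,L^Cr(m)\}$.*

## 5 Discussion

The signal strength condition of Kagan et al. can be lowered to $\tau=1/2$ with $b_R\ge\sigma$. The price is logarithmic factors and a different estimator, and up to $n$ layers are allowed. With cosines of constant order, the condition cannot be lowered further. Undetectable individual dimensions cannot be treated as extra noise, and their number then affects the rate.

Several questions remain. We have not determined the logarithmic factors, so the theorem is informative only when $m$ exceeds a power of $\log n$. It does not cover bounded $d$, more layers than nodes, a growing number of groups, or polynomially small cosines. The lower bound is not proved for an observed diagonal of variance $\sigma^2$. Finally, the estimator uses the constants that define $\mathcal P$, and adapting to them is open.

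## Appendix A Proofs

Lipschitz constants of functions of a matrix refer to the Frobenius norm on the argument. We use standard net arguments and matrix inequalities (Vershynin, 2018), together with two facts.

**(F1)** Suppose a probability measure on a convex set has density $e^{-V}$ with $\nabla^2V\succeq(n/4)I$. Then $\mathbb Ee^{\xi-\mathbb E\xi}\le\exp\{2\operatorname{Lip}(\xi)^2/n\}$ for every Lipschitz $\xi$ (Ledoux, 2001). This includes the GOE and products of its copies.

**(F2)** The expected spectral distribution function of $\Theta+W$ is uniformly within $\operatorname{rank}(\Theta)/n+Cn^{-1/2}$ of the semicircle distribution function (Bai and Silverstein, 2010, Theorems 8.2 and A.43).

### A.1 Proof of Proposition 4.1 (Lower bound)

Fix a unit vector $v$ and a small $\Delta_0>0$. Choose $\vartheta\in(0,\pi/4)$ with $B\sin\vartheta\cos\vartheta=\Delta_0$. For a unit vector $h\perp v$, put $y_h=v\cos\vartheta+h\sin\vartheta$ and $G_h=By_hy_h^\top$. Then

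$$D_h:=G_h-Bvv^\top=\Delta_0(vh^\top+hv^\top)+\Delta_0\tan\vartheta\,(hh^\top-vv^\top),\qquad \tan\vartheta\le2\Delta_0. \tag{4}$$

We subtract the known matrix $Bvv^\top$ from every layer. The vector $h$ ranges over a $1/2$-separated set of at least $e^{cN}$ unit vectors in a subspace $\mathcal H\subset v^\perp$ of dimension $N$. Applying $G_h-G_{h'}$ to $v$ shows that $\|G_h-G_{h'}\|\ge\Delta_0/2$.

If $b\ge1$, take $R_\ell=0$, $\mathcal H=v^\perp$ and $\Delta_0=c/\sqrt m$. The pairwise Kullback–Leibler divergences are at most $Cnm\Delta_0^2$, and Fano's inequality proves the claim. From now on, $b<1$.

**Step 1: the parameters.** Let $J=\lceil4L^2\rceil+2$, $p=\lfloor d/(2J)\rfloor$ and $\alpha=L^{-C_1}$. The exponents $C$ in Steps 1–4 do not depend on $C_1$ or $C_0$, which we take large. The three cases are as follows.

| Case | $\mathcal V$ | $\mathcal H$ | $q$ | $q'$ |
|---|---|---|---|---|
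| I | $\operatorname{span}(v)$ | $v^\perp$ | $m^{-1/2}$ | $q$ |
| II | $\operatorname{span}(v)$ | $v^\perp$ | $p/n$ | $q$ |
| III | a $p$-dimensional subspace containing $v$ | $\mathcal V\cap v^\perp$ | $1$ | $0$ |

Case II is used only when $p/n\ge m^{-1/2}$. In every case $\delta=\sqrt{N/(nmq)}$ lies in $[1/n,1]$. Take $\lambda,\theta_j,w_j$ and the functions $g_\theta,e$ from Lemma A.1, and set

$$\Delta_0=\tfrac12\lambda\alpha^2\sqrt q,\qquad c_j=\alpha^2\Big|\frac{w_j}{\theta_j}\Big|,\qquad M_j=c_j(P_{\mathcal V}+q'hh^\top)-\frac{w_j}{\lambda\theta_j}D_h .$$

By (4),

$$\pm D_h/\lambda\preceq\alpha^2(vv^\top+qhh^\top)\preceq\alpha^2(P_{\mathcal V}+q'hh^\top).$$

Hence $M_j\succeq0$. Also $\operatorname{rank}M_j\le p$ and $\sum_j\|M_j\|\le C\alpha^2$.

For each $j\le J$, let $U_j\in\mathbb R^{n\times2p}$ have Gaussian columns, all independent:

- The first $p$ columns have covariance $I/n$ and means $a_{j1},\dots,a_{jp}$, where $\sum_ia_{ji}a_{ji}^\top=M_j$.
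- The last $p$ columns are centered, with covariance $(I-\tau_jhh^\top)/n$.

In Cases I and III, $\tau_j=0$. In Case II, $\tau_j\in[0,2c_j]$ is chosen in Step 3. Write $\mu_h$ for the law of $U=(U_1,\dots,U_J)$, and put

$$R(U)=\sum_j\kappa_jU_jU_j^\top,\qquad\kappa_j=\frac{\theta_j}{1+\theta_j^2}.$$

This matrix has rank at most $d$.

**Step 2: a prior with a computable likelihood.** Let $\mathcal V_h=\mathcal V+\operatorname{span}(h)$. Let $\mathcal G_h$ be the set of $U$ for which the nonzero eigenvalues of $R(U)$ lie in $\Lambda_b$ and

$$\|R(U)\|\le1-\epsilon/2,\qquad\|P_{\mathcal V_h}P_{R(U)}\|\le s/2 .$$

Let $\mathcal K=\{X:\|X\|\le2+\epsilon^2/12\}$, and consider the measure

$$\exp\Big\{-\frac n4\|X\|_F^2+\frac n2\langle X,D_h+R(U)\rangle\Big\}\,\mu_h(dU)\,dX .$$

Let $\mathbb P_h$ be its normalized restriction to $\{U\in\mathcal G_h\}$, and let $\mathbb Q_h$ be its normalized restriction to $\{X\in\mathcal K\}$. Under $\mathbb P_h$, given $U$, we have exactly $X=D_h+R(U)+W$. Thus $\mathbb P_h$ describes one layer of the model, with a prior on its individual component. We compute with $\mathbb Q_h$, and show in Step 4 that the two measures are close.

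For $X\in\mathcal K$, put $H_j=(I-\kappa_jX)^{-1}=(1+\theta_j^2)g_{\theta_j}(X)$. Then

$$I/3\preceq H_j\preceq4L^2I,\qquad H_j-I=\theta_jXg_{\theta_j}(X).$$

Put $\zeta_j=h^\top(H_j-I)h$. Given $X$, the columns of $U$ are independent under $\mathbb Q_h$, and completing the square gives the following.

- A column with prior mean $a$ and covariance $I/n$ has law $\mathcal N(H_ja,H_j/n)$. It contributes the factor $(\det H_j)^{1/2}\exp\{\frac n2a^\top(H_j-I)a\}$ to the density of $X$.
- Each of the last $p$ columns is centered Gaussian, with covariance $H_j/n$ minus a positive semi-definite matrix of rank at most one. It contributes $(\det H_j)^{1/2}(1+\tau_j\zeta_j)^{-1/2}$.

The $X$-marginal of $\mathbb Q_h$ therefore has density proportional to $e^{\Psi_0+\Psi_h}$ on $\mathcal K$, where

$$
\begin{aligned}
\Psi_0&=-\frac n4\|X\|_F^2+\sum_j\Big\{p\log\det H_j+\frac{nc_j}2\langle H_j-I,P_{\mathcal V}\rangle\Big\},\\
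\Psi_h&=\frac n{2\lambda}\langle Xe(X),D_h\rangle+\sum_j\chi_j(\zeta_j),\qquad
\chi_j(\zeta)=\frac{nc_jq'}2\,\zeta-\frac p2\log(1+\tau_j\zeta).
\end{aligned}
$$

**Step 3: the information in one layer.** Let $\mathbb Q_0\propto e^{\Psi_0}$ on $\mathcal K$, with expectation $\mathbb E_0$. It depends on neither $h$ nor the $\tau_j$. The second derivative of the sum in $\Psi_0$, in a direction $Z$, equals

$$\sum_j\kappa_j^2\big\{p\operatorname{tr}(H_jZH_jZ)+nc_j\operatorname{tr}(P_{\mathcal V}H_jZH_jZH_j)\big\}\le L^C(d+n\alpha^2)\|Z\|_F^2 .$$

This is at most $(n/4)\|Z\|_F^2$, so (F1) applies to $\mathbb Q_0$.

We split $\Psi_h$, up to an additive constant, as $\xi_1+\xi_2$. In Cases I and III, let $\xi_1=\Psi_h-\mathbb E_0\Psi_h$ and $\xi_2=0$. In Case II, let $\xi_1$ be the centered first term of $\Psi_h$.

By Lemma A.1, the first term of $\Psi_h$ has Lipschitz constant at most

$$L^Cn\delta\alpha^2\sqrt q=L^C\alpha^2\sqrt{nN/m}.$$

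Each $\zeta_j$ is $L^C$-Lipschitz. So the second term of $\Psi_h$ obeys the same bound in Case I, and it vanishes in Case III. In all three cases, (F1) gives

$$\log\mathbb E_0e^{4\xi_1}\le L^C\alpha^4N/m. \tag{5}$$

In Case II, $\bar\zeta_j=\mathbb E_0\zeta_j$ does not depend on $h$, because $\mathbb Q_0$ is invariant under rotations fixing $v$. Choose $\tau_j=c_j/(1-c_j\bar\zeta_j)\in[0,2c_j]$. Since $nq'=p$, this makes $\chi_j'(\bar\zeta_j)=0$. For $\zeta\ge-1$ we have $0\le\chi_j''\le2p\tau_j^2$. Hence

$$0\le\xi_2:=\sum_j\{\chi_j(\zeta_j)-\chi_j(\bar\zeta_j)\}\le p\sum_j\tau_j^2(\zeta_j-\bar\zeta_j)^2 .$$

By (F1), $\mathbb E_0\exp\{n(\zeta_j-\bar\zeta_j)^2/L^C\}\le2$. Hölder's inequality and $m\le n$ then give

$$\log\mathbb E_0e^{4\xi_2}\le L^C\alpha^4p/n\le L^C\alpha^4N/m. \tag{6}$$

By Jensen's inequality, $\mathbb E_0e^{\xi_1+\xi_2}\ge1$. Combining (5) and (6) by Cauchy–Schwarz, the $X$-marginal $\mathbb Q_h^X$ satisfies

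$$\operatorname{KL}(\mathbb Q_h^X\,\|\,\mathbb Q_0)\le\log\mathbb E_0\Big(\frac{d\mathbb Q_h^X}{d\mathbb Q_0}\Big)^2\le\log\mathbb E_0e^{2\xi_1+2\xi_2}\le L^C\alpha^4N/m. \tag{7}$$

**Step 4: comparison of $\mathbb P_h$ and $\mathbb Q_h$.** The two measures coincide after conditioning on $\mathcal G_h\times\mathcal K$. Their total variation distance is therefore at most $\mathbb P_h(X\notin\mathcal K)+\mathbb Q_h(U\notin\mathcal G_h)$. On $\mathcal G_h$ we have $\|D_h+R(U)\|\le1$, so the first probability is at most $n^{-2}$ by Lemma A.2.

For the second, let $\mathcal E$ be the set of $X\in\mathcal K$ with $|n^{-1}\operatorname{tr}g_{\theta_j}(X)-1|>\epsilon/8$ for some $j$. The semicircle mean of $g_\theta$ is $1$. Extend $g_{\theta_j}$ continuously by constants outside $|x|\le2+\epsilon^2/12$. Its normalized trace is then $L^Cn^{-1/2}$-Lipschitz. By (F1) and (F2), $\mathcal E$ has GOE probability at most $\exp(-n^2/L^C)$.

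On $\mathcal K$ we have $|\Psi_0+\Psi_h+n\|X\|_F^2/4|\le L^Cnd$, and $\mathcal K$ has GOE probability at least $1/2$. Since $d\le nL^{-C_0}$,

$$\mathbb Q_h(X\in\mathcal E)\le2\exp(2L^Cnd-n^2/L^C)\le n^{-3}.$$

Now fix $X\in\mathcal K\setminus\mathcal E$. Let $Z$ be the matrix with blocks $U_j/\sqrt{1+\theta_j^2}$. Then $R(U)=Z\Gamma Z^\top$, where $\Gamma$ is diagonal with entries among the $\theta_j$.

Split $Z=\bar Z+Z^\circ$ into its conditional mean and fluctuation. By Step 2,

$$\|\bar Z\|^2\le\sum_j\|H_j\|^2\|M_j\|\le L^C\alpha^2 .$$

The columns of $Z^\circ$ are independent Gaussians with covariances at most $4L^2I/n$. Their expected squared norms are within $\epsilon/8+4L^2/n$ of $1$. For a fixed unit vector $x$, the vector $Z^\circ x$ is Gaussian with covariance at most $4L^2I/n$. Bernstein's inequality and a net argument give, with probability at least $1-Ce^{-d}$,

$$\|Z^{\circ\top}Z^\circ-\mathbb EZ^{\circ\top}Z^\circ\|+\|P_{\mathcal V_h}Z^\circ\|\le L^C\sqrt{d/n}.$$

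On this event, $\|Z^\top Z-I\|\le\epsilon/2$ and $\|P_{\mathcal V_h}P_{R(U)}\|\le2\|P_{\mathcal V_h}Z\|\le s/2$. The nonzero eigenvalues of $R(U)$ have the signs of the entries of $\Gamma$. Their magnitudes lie in

$$[(b+\epsilon)(1-\epsilon/2),\ (1-\epsilon)(1+\epsilon/2)]\subset[b,\ 1-\epsilon/2].$$

Thus $U\in\mathcal G_h$. We conclude that $\operatorname{TV}(\mathbb P_h,\mathbb Q_h)\le2n^{-2}$.

**Step 5: conclusion.** Draw $m$ independent layers from $\mathbb P_h$. Each satisfies $\cos(G_h,R_\ell)\le s/2$.

The law of $R_\ell$ is invariant under rotations that fix $\mathcal V_h$ pointwise. In $\mathcal V_h^\perp$, a uniformly rotated subspace of dimension at most $d$ has cosine at most $C\sqrt{d/n}$ with a fixed such subspace, except with probability $e^{-d}$. Splitting inner products along $\mathcal V_h$ and $\mathcal V_h^\perp$ gives

$$\cos(R_\ell,R_{\ell'})\le s^2/4+C\sqrt{d/n}\le s$$

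for all pairs, with probability $1-o(1)$. So the $R_\ell$ are admissible with probability $1-o(1)$.

Let $h$ be uniform on the packing. By (7), its mutual information with $m$ layers drawn from $\mathbb Q_h^X$ is at most $L^C\alpha^4N=o(N)$. Since $N\to\infty$, Fano's inequality shows that every estimator errs by at least $\Delta_0/4$ with probability at least $1/2$. Passing to $\mathbb P_h$ and discarding inadmissible parameters changes this probability by $o(1)$. The maximal risk is therefore at least

$$c\Delta_0\ge L^{-C}q^{(1-\beta)/2}\Big(\frac N{nm}\Big)^{\beta/2}.$$

Up to powers of $L$, the three cases give the three bounds in Remark 3. When $p/n<m^{-1/2}$, the second bound follows from the first. The largest of the three is at least $r(m)/2$. ∎

### A.2 Proof of Proposition 4.2 (Upper bound)

We use two elementary bounds. First, $\|[Z]_{2d}-G\|\le2\|Z-G\|$, by Weyl's inequality. Second, with $P_\ell=P_{R_\ell}$,

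$$\|\operatorname{avg}P_\ell\|\le s+1/\bar m,$$

as one sees by bounding the block Gram matrix of orthonormal bases by its block row sums. In particular, the initial error is at most $2\{B(s+1/\bar m)+3/\sqrt{\bar m}\}\le3Bs$, except with exponentially small probability.

**The noiseless update.** Condition on the earlier batches. Put $\Delta=G-T$, and suppose $\|\Delta\|\le\rho$. Then $Y_\ell$ is a GOE matrix plus

$$\Theta_\ell=(R_\ell+\Delta)/\sqrt{1+\epsilon},$$

which has rank at most $5d$. Consider a filter $f_{a,t}$ with

$$\rho\le c/(1+t),\qquad (b-\rho)/\sqrt{1+\epsilon}\ge a-\epsilon. \tag{8}$$

Let $\tilde P_\ell$ be the spectral projector of $R_\ell+\Delta$ for eigenvalues of magnitude above $\rho$. By Weyl's inequality these eigenvalues lie in $\Lambda_{b-\rho}$. By the Davis–Kahan theorem, $\|\tilde P_\ell-P_\ell\|\le C\rho$. Hence

$$\tilde P_\ell^\perp(R_\ell+\Delta)\tilde P_\ell^\perp=P_\ell^\perp\Delta P_\ell^\perp+O(\rho^2).$$

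Put $\mathcal A=\operatorname{avg}\tilde P_\ell^\perp\Theta_\ell$, which does not depend on the filter. Expanding $P_\ell^\perp\Delta P_\ell^\perp$ and using $\pm P_\ell\Delta P_\ell\preceq\rho P_\ell$ gives

$$\|\mathcal A-\Delta\|\le(3s+3/\bar m+\epsilon+C\rho)\rho. \tag{9}$$

Put $\mathcal B_t=\operatorname{avg}\tilde P_\ell f_{a,t}(\Theta_\ell)$ and $\Sigma=\operatorname{avg}(R_\ell+\Delta)^2$. Parts (ii) and (iii) of Lemma A.3 give, for every vector $x$,

$$\operatorname{avg}f_{a,t}(\Theta_\ell)=\mathcal A+\mathcal B_t+O\{(1+t)\rho^2\},\qquad\|\mathcal B_tx\|\le Ce^{-\beta(a)t}(x^\top\Sigma x)^{1/2}. \tag{10}$$

The constants in (8)–(10) depend only on $b$ and $B$.

**Warm-up.** If $s_0$ is small, (8) holds with $a=b/2$. Here $e^{-\beta(a)t}=\rho^2$ and $e^t\le L^C$. By (9), (10) and Lemma A.4, the error before truncation is at most

$$\{3s+3/\bar m+\epsilon+C\rho\log(1/\rho)\}\rho+L^C/\sqrt{\bar m}\le\rho/4,$$

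provided $s_0$ is small and $m$ exceeds a large power of $L$. Each update thus halves the error bound. After $O(\log L)$ updates, the error is at most $L^{-3}$.

**Refinement.** Now $\rho\le L^{-3}$ and $0\le t_i\le L$, so (8) holds with $a=b$.

We have $\mathbb E\hat\Sigma=\Sigma$, and $\|Y'_\ell\|^2\le CL$ except with exponentially small probability. Truncation and the matrix Bernstein inequality give $\|\hat\Sigma-\Sigma\|\le L^2/\sqrt{\bar m}\le2^{-i_*}$ with probability at least $1-n^{-2}$. Since $\operatorname{tr}\Sigma\le Cd$ and $\|\Sigma\|\le C$, it follows that for $0\le i\le i_*$,

$$\operatorname{rank}\Pi_i\le Cn_i,\qquad\|\Pi_{i-1}^\perp\Sigma\Pi_{i-1}^\perp\|\le C2^{-i}.$$

For symmetric $Z$,

$$\|\mathcal S_i(Z)\|\le2\min\{\|\Pi_iZ\Pi_i\|,\ \|Z\Pi_{i-1}^\perp\|\}.$$

The projectors are independent of the $Y_\ell$. By (10) and Lemma A.4, the bias $\mathcal B_{t_i}$ and the noise at level $i$ together contribute at most

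$$Ce^{-\beta t_i}2^{-i/2}+L^Ce^{(1-\beta)t_i}\sqrt{\frac{n_i}{n\bar m}}\le L^C\,2^{-i(1-\beta)/2}\Big(\frac{n_i}{nm}\Big)^{\beta/2}. \tag{11}$$

For $i=i_*$, this is at most $L^Cm^{-(1+\beta)/4}$. For $i<i_*$, the numbers $2^{-i}$ and $n_i/n$ are at most $1$, and their product is at most $d/n$. So (11) is at most $L^Cm^{-\beta/2}(d/n)^{\min(\beta,1-\beta)/2}$.

There are $O(L)$ levels, and $\sum_i\mathcal S_i(\mathcal A)=\mathcal A$. The new error is therefore at most

$$2\|\mathcal A-\Delta\|+CL^2\rho^2+L^Cr(m)\le\rho/2+L^Cr(m).$$

Because $r(m)\le2m^{-\beta/2}$ and $m$ exceeds a large power of $L$, this bound stays below $L^{-3}$. After $\lceil2L\rceil$ updates it is at most $1/n+2L^Cr(m)$.

The algorithm uses at most $3L$ batches. The argument excludes $O(L^2)$ events, each of probability at most $n^{-2}$. ∎

### A.3 Proof of Theorem 4.1

**Lower bounds.** For $\mathfrak R_Q$, apply Proposition 4.1 with $Q_1=G$, setting $S$ and all components of the other groups to zero. For $\mathfrak R_S$, set all $Q_k=0$ and apply it to all $Km$ layers with $S=G$. It remains to note that $r(Km)\ge r(m)/\sqrt K$.

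**Upper bounds.** If $m$ is below the power of $L$ required by Proposition 4.2, the zero estimator suffices, since $r(m)\ge m^{-1/2}$.

Otherwise, let $\Xi$ concatenate orthonormal eigenbases of the column spaces of $S,Q_1,Q_2$. Let $\Gamma_0,\Gamma_1,\Gamma_2$ be the corresponding diagonal matrices of nonzero eigenvalues. Assumption 3 gives $\Xi^\top\Xi\succeq I/2$. Hence the nonzero eigenvalues of

$$G_1+G_2=\Xi\operatorname{diag}(2\Gamma_0,\Gamma_1,\Gamma_2)\Xi^\top$$

have magnitude in $[b_0/2,4B]$, and $\iota(G_1+G_2)$ is the pseudoinverse of this matrix. Therefore

$$G_1\,\iota(G_1+G_2)\,G_2=\Xi\operatorname{diag}(\Gamma_0,\Gamma_1,0)\operatorname{diag}(2\Gamma_0,\Gamma_1,\Gamma_2)^{-1}\operatorname{diag}(\Gamma_0,0,\Gamma_2)\Xi^\top=S/2 .$$

By Fourier inversion, a smooth compactly supported function is Lipschitz in operator norm. So Proposition 4.2 shows that the estimators (3) have error at most $L^Cr(m)$ with probability at least $1-K/n$.

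Finally, replace any estimate of norm above $2B$ by zero. This cannot increase the error, and it bounds the loss by $3B$. The exceptional event then adds at most $3BK/n\le Cr(m)$ to the risk. ∎

### A.4 Technical lemmas

**Lemma A.1.** *Let $b<1$, $\delta\in[1/n,1]$, $J=\lceil4L^2\rceil+2$ and $g_\theta(x)=(1-\theta x+\theta^2)^{-1}$. There are $\lambda\in[c\delta^\beta,1]$, points $\theta_1,\dots,\theta_J\in\Lambda_{b+\epsilon}$ with $|\theta_j|\le1-\epsilon$, and real weights with $\sum_j|w_j|\le1$, with the following property. For $e=\lambda-\sum_jw_jg_{\theta_j}$ and all $X,X'\in\mathcal K$,*

$$\|Xe(X)-X'e(X')\|\le L^C\delta\,\|X-X'\| .$$

*Proof.* Put $a=(b+\epsilon)/(1-\epsilon)$ and $\lambda=\delta^{\beta(a)}$. Since $\beta(a)\le\beta+C\epsilon$ and $\delta\ge1/n$, we have $\lambda\ge c\delta^\beta$.

Let $\mathcal C\subset\mathbb R^{J-1}$ be the convex hull of the vectors $\pm(1,x,\dots,x^{J-2})$ with $x\in\Lambda_a\cap[-1,1]$. By duality, the $\ell_\infty$ distance from $(\lambda,0,\dots,0)$ to $\mathcal C$ equals

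$$\max_\Phi\{\lambda\Phi(0)-\eta(\Phi)\},\qquad\eta(\Phi)=\max_{\Lambda_a\cap[-1,1]}|\Phi| .$$

Here $\Phi$ ranges over real polynomials of degree at most $J-2$ whose coefficients have $\ell_1$ norm at most $1$.

Any such $\Phi$ has $|\Phi|\le1$ on $\mathbb D$. If $\Phi\ne0$, the function $\log|\Phi|-(1-\operatorname{Re}F_a)\log\eta$ is subharmonic and bounded above on $\mathbb D\setminus\Lambda_a$. Its boundary values are nonpositive, except possibly at two points. By the extended maximum principle, $|\Phi(0)|\le\eta^{1-\beta(a)}$. Thus

$$\lambda\Phi(0)\le\delta^{\beta(a)}\eta^{1-\beta(a)}\le\delta+\eta,$$

and the distance is at most $\delta$. By Carathéodory's theorem, a closest point of $\mathcal C$ is represented by $J$ points $x_j$ and signed weights $w_j$ with $\sum_j|w_j|\le1$. Put $\theta_j=(1-\epsilon)x_j$.

We have $g_\theta=\sum_{i\ge0}\theta^i\mathcal U_i$, where $\mathcal U_i(z+1/z)=z^i+z^{i-2}+\dots+z^{-i}$ are the Chebyshev polynomials. The $i$th coefficient of $e$ has magnitude at most $\delta(1-\epsilon)^i$ for $i\le J-2$, and at most $(1-\epsilon)^i$ for larger $i$. For those larger $i$, $\exp(-\epsilon i/4)\le1/n\le\delta$. On the filled ellipse $\{z+1/z:1\le|z|\le1+\epsilon/2\}$, it follows that

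$$|e|\le\delta\sum_{i\ge0}(i+1)\exp(-\epsilon i/4)\le CL^2\delta .$$

This ellipse contains the $\epsilon^2/6$-neighborhood of $[-2,2]$. Its boundary is therefore at distance at least $\epsilon^2/12$ from the spectrum of any $X\in\mathcal K$. Cauchy's formula on that boundary and the resolvent identity finish the proof. ∎

**Lemma A.2.** *If $\Theta$ is symmetric with $\|\Theta\|\le1$ and rank at most $2d$, then $\Theta+W\in\mathcal K$ with probability at least $1-n^{-2}$.*

*Proof.* Let $P=P_\Theta$ and $\xi\sim\mathcal N(0,I/n)$. For unit vectors $x,x'$,

$$\mathbb E(x^\top Wx-x'^\top Wx')^2=\frac4n\{1-(x^\top x')^2\}\le\frac4n\|x-x'\|^2 .$$

Since $\Theta\preceq P$, the Sudakov–Fernique inequality gives

$$\mathbb E\lambda_{\max}(\Theta+W)\le\mathbb E\max_{\|x\|=1}\{\|Px\|^2+2\xi^\top x\}.$$

With $u=\|Px\|$, the expression in braces is at most

$$u^2+2\sqrt{1-u^2}+2(\|\xi\|-1)_++2\|P\xi\| .$$

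The first two terms sum to at most $2$. So the expectation is at most $2+C\sqrt{d/n}$. Apply (F1), and repeat the argument for $-\Theta-W$. ∎

**Lemma A.3.** *Let $b\le1$, $a\in\{b/2,b\}$ and $0\le t\le L$. The function $f_{a,t}$ is analytic on $\Omega$ and real on $\mathbb R$, and*

1. *(i) $|f_{a,t}(w)|\le Ce^{(1-\beta(a))t}e^{-|w|^2/2}$ on $\Omega$;*
2. *(ii) $|f_{a,t}(x)|\le Ce^{-\beta(a)t}|x|$ on $\Lambda_{a-\epsilon}$;*
3. *(iii) $|f_{a,t}(x)-x|\le C(1+t)x^2$ for real $|x|\le c/(1+t)$.*

*Proof.* The branch cuts of $\psi$ are the rays $\pm(1+\epsilon)+\mathrm iy$ with $|y|\ge\epsilon$, and they miss $\Omega$.

For $\operatorname{Re}u\ge0$, the numbers $\sqrt{u^2+\epsilon^2}\pm u$ have product $\epsilon^2$, and the sum has at least the modulus of the difference. Hence $|\sqrt{u^2+\epsilon^2}-u|\le\epsilon$. It follows that $(1+4\epsilon)\psi(w)$ is within $\epsilon$ of $w$ if $|\operatorname{Re}w|\le1+\epsilon$, and within $\epsilon$ of $\pm(1+\epsilon)$ otherwise. So $\psi$ maps $\Omega$ into $\mathbb D$. On $\mathbb R$ it is odd, increasing and $1$-Lipschitz, and $\psi(a-\epsilon)\ge a'$.

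Next, $|\cosh(tF_{a'})|\le e^t$ on $\mathbb D$. On the slits $F_{a'}$ is purely imaginary, so there $|\cosh(tF_{a'})|\le1$. Also $\cosh\{t\beta(a')\}\ge ce^{t\beta(a)}$, because $t\epsilon\le1$. This proves (i) and (ii).

Near zero on the real line, $F_{a'}$ is real and Lipschitz. Since $\log\cosh$ is $1$-Lipschitz, $|\log\{f_{a,t}(x)/x\}|\le x^2+Ct|x|$. This gives (iii). ∎

**Lemma A.4.** *Let $f$ be analytic on $\Omega$ and real on $\mathbb R$, with $|f(w)|\le Ae^{-|w|^2/2}$. Let $Y_\ell=\Theta_\ell+W_\ell$ for $\ell\le\bar m\le n$, with independent GOE matrices $W_\ell$ and fixed symmetric $\Theta_\ell$ of rank at most $5d$. For a fixed projector $\Pi$ of rank at most $D$, where $D\ge1$, with probability at least $1-n^{-2}$,*

$$\big\|\Pi\operatorname{avg}\{\hat f(Y_\ell)-f(\Theta_\ell)\}\,\Pi\big\|\le L^CA\sqrt{D/(n\bar m)} .$$

*Proof.* Let $z=x+\mathrm i\epsilon^2/4$. Then $\operatorname{Im}\omega_0\,(1-|\omega_0|^{-2})=\epsilon^2/4$, so either $|\omega_0|\le1+\epsilon/2$ or $0<\operatorname{Im}\omega_0\le\epsilon/2$. In both cases the open disc of radius $\epsilon/2$ about $\omega_0$ lies in $\Omega$. Since $|\omega_0-z|\le1$, Cauchy's estimate gives

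$$|f|+|f'|\le CLAe^{-x^2/4}$$

on the concentric disc of radius $\epsilon/4$.

*Bias.* Consider one layer. Write $\mathcal R=(z-Y)^{-1}$ and $\omega=\mathbb E\hat\omega$. Then $\|\mathcal R\|\le4L^2$ and $\operatorname{Im}\omega\ge\epsilon^2/4$. The function $z-\omega_0$ is the Stieltjes transform of the semicircle law, so (F2) gives

$$|\omega-\omega_0|\le CL^2(d/n+n^{-1/2})\le\epsilon/4 .$$

Hence $|\check\omega-\omega|\le|\hat\omega-\omega|$. Both $\hat\omega$ and $\hat\omega'$ are $L^Cn^{-1/2}$-Lipschitz in $Y$. By (F1), their standard deviations are at most $L^C/n$. Therefore

$$\mathbb E|f(\check\omega)\hat\omega'-f(\omega)\omega'|\le L^CAe^{-x^2/4}/n. \tag{12}$$

Gaussian integration by parts gives $\mathbb E[W\mathcal R]=\mathbb E[(z-\hat\omega)\mathcal R]+n^{-1}\mathbb E\mathcal R^2$. Substituting this into $(z-\Theta-W)\mathcal R=I$ yields

$$(\omega-\Theta)\,\mathbb E\mathcal R=I+\mathbb E[(\omega-\hat\omega)\mathcal R]+n^{-1}\mathbb E\mathcal R^2 .$$

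It follows that

$$\|\mathbb E\mathcal R-(\omega-\Theta)^{-1}\|\le L^C/n. \tag{13}$$

The curve $x\mapsto\omega(z)$ runs from $-\infty$ to $+\infty$ inside the simply connected set $\Omega\cap\{\operatorname{Im}w>0\}$, where $f$ has Gaussian decay. Deforming it onto the real axis gives, for every real $\theta$,

$$-\frac1\pi\operatorname{Im}\int_{\mathbb R}\frac{f(\omega)\,\omega'}{\omega-\theta}\,dx=f(\theta).$$

Together with (2), (12) and (13), this shows that $\|\mathbb E\hat f(Y)-f(\Theta)\|\le L^CA/n$.

*Fluctuation.* The same bounds on the integrand in (2) give $\|\hat f(Y)-\hat f(\tilde Y)\|\le L^CA\|Y-\tilde Y\|_F$ for all symmetric $Y,\tilde Y$. By (F1), for each unit vector $u$ the average of $u^\top\hat f(Y_\ell)u$ is sub-Gaussian with variance proxy $L^CA^2/(n\bar m)$. A union bound over a $1/4$-net of the unit sphere in the range of $\Pi$ bounds the centered term by $L^CA\sqrt{(D+L)/(n\bar m)}$. Since $1/n\le(n\bar m)^{-1/2}$, the lemma follows. ∎
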